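# A Short Proof of the Regret Bound for Bandits with Strongly Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

When the response to a treatment is a survival time, the reward is also the delay before it is observed. Tang, Wang and Zheng (2024) proved that their anytime Censored-UCB algorithm has nearly logarithmic regret in this model for all nonnegative reward distributions with finite mean. We give a short proof of their theorem, for the same algorithm. It treats the difference between two indices as one sum of independent variables and applies Hoeffding's inequality once. No confidence intervals, high-probability event or case analysis of the last pull are needed. The resulting bound has explicit constants, holds at every horizon, and does not require the original growth condition on the censoring function.

## 1 INTRODUCTION

An adaptive clinical trial often has to treat new patients before the outcomes of earlier ones are known. If the outcome is progression-free survival, the best outcomes are the last to arrive. Averaging the responses received so far can therefore rank the treatments incorrectly.

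Tang et al. (2024) model this as a stochastic multi-armed bandit (MAB) in which each delay is the reward rounded up. Their Censored-UCB algorithm caps rewards at a slowly growing level $m(t)$ and uses only those pulls that are old enough for the capped reward to be known. Their main result, Theorem 1, bounds its regret by
$$\mathcal O\Big(\sum_{i:\Delta_i>0} \frac{m(T)^2\log T}{\Delta_i}\Big),$$
with lower-order terms that account for the delay and the censoring bias.

Their proof follows the usual route for optimistic algorithms. It builds two-sided confidence intervals, makes them valid for all arms and rounds at once, and works on the event that none fails. It then examines the last pull of each suboptimal arm, separating early from late last pulls, and converts the result into a bound in expectation. Finally, it sums over restarts, using an auxiliary lemma and a growth condition on $m$. We show that most of these steps can be omitted.

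### 1.1 Our Contributions

We prove the main theorem of Tang et al. (2024), including its lower-order terms. The only concentration result we use is Hoeffding's inequality, which the original proof also uses. There are three simplifications.

**One comparison replaces the confidence intervals.** We never ask whether an estimate is accurate, or whether the index of the best arm is optimistic. We bound directly the probability that a suboptimal index is at least the optimal one. For sample sizes $p$ and $q$, the two sample sizes cancel from Hoeffding's bound because
$$\big(1/\sqrt p+1/\sqrt q\big)^2\ge 1/p+1/q.$$
This removes the uniform concentration proposition, the union bound over arms, the confidence parameter and the conversion to expectation.

**One threshold replaces the case analysis.** Once an arm has been pulled sufficiently often, initialization has ended, the censored means are separated, and enough samples are available. A single count covers all three.

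**The last epoch is stopped at time $T$.** We never evaluate $m$ beyond $T$, so the hypothesis $m(T_j)/m(T_{j-1})\le c_0$ is not needed.

The complete proof is in Section 3.2. The same argument also yields the problem-independent bound and the bounds for bounded and sub-Gaussian rewards.

### 1.2 Related Literature

The closest earlier arguments are the proof of Tang et al. (2024) and the analysis of UCB1 by Auer et al. (2002). The model, the algorithm and the separation level $d_{i,i^*}(c)$ come from the former. From the latter we take the device of summing over the round and two sample sizes. Auer et al. then split the comparison of indices into three events, and this is the step we avoid. Krishnamurthy (2025) condenses the standard analysis without delays into a uniform concentration condition, two deterministic lemmas and a good event. That argument still relies on a confidence interval for each arm.

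Our other ingredients are also known. Concentration for a difference of two sample means appears in Hoeffding (1963). It is routine for algorithms with prescribed sample sizes, such as explore-then-commit (Lattimore and Szepesvári, 2020, Chapter 6). Charging outstanding pulls additively follows Joulani et al. (2013), and the geometric sum over epochs follows Besson and Kaufmann (2018). Our contribution is to apply the two-sample bound to the entire index difference and to build the proof around it. We do not know an earlier analysis that does this, although so elementary a step may have been noticed for ordinary UCB.

Several related papers study different algorithms under different assumptions. Ashutosh et al. (2020) use slowly growing truncation for heavy-tailed rewards without delays. Lancewicki et al. (2021) and Han (2026) allow reward-dependent delays with rewards in $[0,1]$. Schlisselberg et al. (2024) improve the additive delay term when the payoff is a bounded delay. None of these results covers unbounded rewards that are also delays.

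## 2 PROBLEM SETTING

**Notations.** We write $x\wedge y=\min\{x,y\}$ and $[n]=\{1,\dots,n\}$, and $\mathbb I\{\cdot\}$ denotes an indicator. Logarithms are natural unless a base is shown.

There are $K\ge2$ arms. Arm $i$ has a reward distribution $\nu_i$ on $[0,\infty)$ with finite mean $\mu_i$, and $\nu_i$ also denotes a random variable with this law. We fix an optimal arm $i^*$ and put $\Delta_i=\mu_{i^*}-\mu_i$. As usual, we realize the rewards by drawing in advance an i.i.d. sequence for each arm, independently across arms. The $k$-th pull of an arm receives the $k$-th entry of its sequence.

**The reward-dependent delay model.** In round $s$ the learner pulls an arm $a_s$. Its reward $r_s$ is reported at the end of round $s+\max\{0,\lceil r_s\rceil\}$. For $x\ge0$ and $s\le t-x-1$, the value $r_s\wedge x$ is known at the start of round $t$, because either the report has arrived or $r_s>x$.

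**Performance criterion.** Let $P_i(T)$ be the number of pulls of arm $i$ in the first $T$ rounds. The expected regret is
$$\mathbb E[R_T]=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[P_i(T)].$$

## 3 THE CENSORED UPPER CONFIDENCE BOUND ALGORITHM

### 3.1 Algorithm

We recall the two algorithms of Tang et al. (2024). Let $m:[1,\infty)\to[0,\infty)$ be a nondecreasing censoring function. Examples are $\log t$, the positive part of $\log\log t$, and their integer parts.

Call a pull made in round $s$ *mature* in round $t$ if $s\le t-m(t)-1$. Let $N_t(i)$ be the number of mature pulls of arm $i$, and let $\hat r_t(i)$ be the average of $r_s\wedge m(t)$ over them. Maturity depends only on the age of a pull. Hence the mature pulls of arm $i$ are exactly its first $N_t(i)$ pulls, whatever their rewards.

**Algorithm 1 (known horizon $n$).** Initialize by sweeping through the $K$ arms $l$ times. In each later round $t$, pull an arm that maximizes
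$$UCB_i(t)=\hat r_t(i)+m(t)\sqrt{\frac{2L}{N_t(i)}},\qquad L=\log(2K^2n^3).$$
The index is $+\infty$ if $N_t(i)=0$, and ties are broken arbitrarily.

Tang et al. take $l=2$ for $\log t$ and $\log\log t$, and in general initialize until $t-m(t)-1>K$. Under the general rule, a $k$-th sweep starts in round $t=(k-1)K+1$ only if $(k-2)K\le m(t)$. Under either rule, therefore,
$$\text{initialization pulls each arm at most } m(h)+2 \text{ times in the first } h \text{ rounds.}\tag{1}$$
Any other choice of $l\ge1$ adds at most $l$ pulls per arm and epoch to the bounds below.

**Algorithm 2 (unknown horizon).** Fix $a,b>1$ and $T_0\in\mathbb N_+$, and let $T_j=\lfloor (T_0/a)\,a^{b^j}\rfloor$. Divide time into epochs of lengths $n_0=T_0$ and $n_j=T_j-T_{j-1}$ for $j\ge1$, ignoring empty epochs. In epoch $j$, run Algorithm 1 with horizon $n_j$, restarting the clock and using only that epoch's pulls.

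### 3.2 Regret Analysis

For $c>1$ and a suboptimal arm $i$, define
$$g_i(x)=\mathbb E[\nu_{i^*}\wedge x]-\mathbb E[\nu_i\wedge x],\qquad d_{i,i^*}(c)=\inf\{x\ge0:\ g_i(y)\ge\Delta_i/c\ \text{ for all } y\ge x\}.$$
The function $g_i$ is continuous and tends to $\Delta_i$ by dominated convergence, so the infimum is finite and attained. Let $m^{-1}(x)=\inf\{t\ge1:m(t)\ge x\}$ and $\tau_i=m^{-1}(d_{i,i^*}(c))\ge1$. We may assume $\tau_i<\infty$, since otherwise the bounds below are trivial. By definition,
$$g_i(m(t))\ge\Delta_i/c\qquad\text{for all } t>\tau_i.\tag{2}$$
In particular $m(t)>0$ for these $t$, because $g_i(0)=0$.

**Theorem 1.** *Let $c>1$ and $T\ge1$, and put $\Lambda=\log_a(aT)$. Under Algorithm 2, every suboptimal arm $i$ satisfies*
$$\mathbb E[P_i(T)]\le\frac{48b^2\log(aT_0)}{b-1}\cdot\frac{c^2m(T)^2\Lambda}{\Delta_i^2}+(2+\log_b\Lambda)\big(m(T)+\tau_i+3\big).\tag{3}$$
*Consequently, there is a constant $C=C(a,b,T_0)$ such that, for all $T\ge3$,*
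$$\mathbb E[R_T]\le C\sum_{i:\Delta_i>0}\left[\frac{c^2m(T)^2\log T}{\Delta_i}+\Big(m(T)+m^{-1}\big(d_{i,i^*}(c)\big)\Big)\Delta_i\log\log T\right].\tag{4}$$

Inequality (4) is Theorem 1 of Tang et al. (2024), with their additive constant $C_4$ equal to zero. Their assumptions $m(T_j)/m(T_{j-1})\le c_0$ and $T>\max\{C_0,K\}$ are not used.

We use Hoeffding's inequality in the following form (Hoeffding, 1963, Theorem 2). If $Z$ is a sum of finitely many independent random variables, the $k$-th of which lies in a fixed interval of length $\ell_k>0$, then for $x\ge0$,
$$\mathbb P(Z-\mathbb EZ\ge x)\le\exp\Big(-2x^2\Big/\sum_k\ell_k^2\Big).$$

*Proof of Theorem 1.*

**Known horizon.** Consider the first $h\le n$ rounds of Algorithm 1 with horizon $n$. We claim that
$$\mathbb E[P_i(h)]\le\frac{48c^2m(h)^2\log n}{\Delta_i^2}+m(h)+\tau_i+3.\tag{5}$$
We may assume $n>K$, since otherwise $P_i(h)\le1$. Then $\log n\le L\le6\log n$. Put
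$$u=\tau_i+\frac{8c^2m(h)^2L}{\Delta_i^2}.$$

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be the reward sequences of arms $i$ and $i^*$. For each triple $(t,p,q)\in[h]^3$ with $t,p>u$, write $M=m(t)$ and $w=M\sqrt{2L}$, and define
$$D_{t,p,q}=\Big(\frac1p\sum_{k\le p}(X_k\wedge M)+\frac w{\sqrt p}\Big)-\Big(\frac1q\sum_{k\le q}(Y_k\wedge M)+\frac w{\sqrt q}\Big).$$
This equals $UCB_i(t)-UCB_{i^*}(t)$ whenever $N_t(i)=p$ and $N_t(i^*)=q$.

Suppose that the $k$-th pull of arm $i$ is made in round $t\le h$, and that $k>u+m(h)+2$. At most $\lceil m(t)\rceil+1\le m(h)+2$ of these $k$ pulls are not mature, so $t>N_t(i)>u$. By (1), initialization is over, so $UCB_{i^*}(t)\le UCB_i(t)<\infty$. Thus $D_{t,p,q}\ge0$ for the triple $(t,N_t(i),N_t(i^*))$. Different pulls have different $t$, and therefore
$$P_i(h)\le u+m(h)+2+\sum_{(t,p,q)}\mathbb I\{D_{t,p,q}\ge0\}.\tag{6}$$

Now fix a triple. From $p>u$ we get $\Delta_i/c\ge2w/\sqrt p$. Since $t>u\ge\tau_i$, inequality (2) gives
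$$-\mathbb E[D_{t,p,q}]=g_i(M)-\frac w{\sqrt p}+\frac w{\sqrt q}\ \ge\ w\Big(\frac1{\sqrt p}+\frac1{\sqrt q}\Big).$$
Up to an additive constant, $D_{t,p,q}$ is a sum of $p+q$ independent terms. Of these, $p$ lie in intervals of length $M/p$ and $q$ lie in intervals of length $M/q$. Hoeffding's inequality yields
$$\mathbb P(D_{t,p,q}\ge0)\le\exp\left(-\frac{2w^2\,(1/\sqrt p+1/\sqrt q)^2}{M^2\,(1/p+1/q)}\right)\le e^{-4L}\le n^{-3}.\tag{7}$$
There are at most $n^3$ triples, so the sum in (6) has expectation at most $1$. This proves (5).

**Unknown horizon.** Let $J$ be the epoch containing round $T$. Then $b^{J-1}\le\Lambda$. This is clear for $J=0$, and for $J\ge1$ it follows from $a^{b^{J-1}}\le a(T_{J-1}+1)\le aT$. Since $n_j\le T_j\le(aT_0)^{b^j}$, we obtain
$$J+1\le2+\log_b\Lambda,\qquad \sum_{j\le J}\log n_j\le\log(aT_0)\sum_{j=0}^Jb^j\le\frac{b^2\log(aT_0)}{b-1}\,\Lambda.\tag{8}$$
Apply (5) to each epoch, with $h$ equal to the number of its rounds played by time $T$. Then $m(h)\le m(T)$, and summing with (8) gives (3).

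For $T\ge3$, the quantities $\Lambda$ and $2+\log_b\Lambda$ are at most constant multiples of $\log T$ and $\log\log T$, respectively, with constants depending only on $a$ and $b$. Also $\tau_i+3\le4\tau_i$. Multiplying (3) by $\Delta_i$ and summing over $i$ gives (4). ∎

**Remark 1.** The probability in (7) concerns deterministic $t,p,q$ and the reward sequences drawn in advance. We never condition on the learner's sample sizes. The adaptivity of the algorithm and the delays enter only through (6), which holds on every sample path.

Because (3) controls each arm separately, it also gives the gap-free bound of Tang et al. (2024, Theorem 2). The deduction is in Appendix A.

**Theorem 2 (Problem-independent).** *Suppose that $\mu_i\le G_2$ and $m^{-1}(x)\,\mathbb E[\nu_i-\nu_i\wedge x]\le G_1$ for all arms $i$ and all $x>0$. For every $T\ge3$ with $m(T)\ge1$, Algorithm 2 satisfies*
$$\mathbb E[R_T]\le C(a,b,T_0,G_1,G_2)\;m(T)\sqrt{KT\log T}.$$

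## 4 TIGHTER REGRET BOUNDS FOR SPECIAL CASES

The same proof recovers the rates in Theorems 3 and 5 of Tang et al. (2024). The small changes required are given in Appendix B. Throughout this section, $T\ge3$ and $C$ depends only on $a,b,T_0$.

### 4.1 Rewards with Bounded Support

Suppose that the rewards lie in a known interval $[0,M]$. Tang et al. then use $m\equiv M$ and initialize with one sweep, followed by random pulls up to round $M$.

**Theorem 3.** *With this subroutine, Algorithm 2 satisfies*
$$\mathbb E[R_T]\le C\sum_{i:\Delta_i>0}\Big(\frac{M^2\log T}{\Delta_i}+M\Delta_i\log\log T\Big).$$

### 4.2 Sub-Gaussian Reward Distributions

Now allow real-valued rewards with $\mathbb E\,e^{\lambda(\nu_i-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. Tang et al. use $m(t)=\log t$ and the index $\hat r_t(i)+\sqrt{4L'/N_t(i)}$, where $L'=\log(e^2K^2n^3)$.

**Theorem 4.** *With this subroutine, for every $c>1$, Algorithm 2 satisfies*
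$$\mathbb E[R_T]\le C\sum_{i:\Delta_i>0}\left[\Big(\frac{c^2}{\Delta_i}+\Delta_i\Big)\log T+e^{d_{i,i^*}(c)}\Delta_i\log\log T\right].$$

## 5 CONCLUSION

The regret bound for Censored-UCB follows from one count of pulls, one application of Hoeffding's inequality and one geometric sum. The exploration bonus need not be interpreted as a confidence radius. It is enough that, once a suboptimal arm has many samples, the expected difference between the two indices is negative and large relative to its fluctuations.

# Supplementary Material

The proof of Theorem 1 uses nothing from these appendices.

## A OMITTED PROOFS IN SECTION 3

*Proof of Theorem 2.* We follow the deduction of Tang et al. (2024). If $K>T$, then $\mathbb E[R_T]\le G_2T\le G_2\sqrt{KT}$, so assume $K\le T$.

Take $c=2$, and for a suboptimal arm $i$ let $d=d_{i,i^*}(2)$. Since $g_i$ is continuous and $g_i(0)=0$, we have $d>0$ and $g_i(d)=\Delta_i/2$. Hence
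$$\Delta_i/2=\Delta_i-g_i(d)\le\mathbb E[\nu_{i^*}-\nu_{i^*}\wedge d],$$
and the hypothesis gives $\tau_i\Delta_i\le2G_1$.

The arms with $\Delta_i\le\epsilon$ contribute at most $\epsilon T$ in total. Applying (3) to the other arms gives
$$\mathbb E[R_T]\le\epsilon T+CK\Big[\frac{4m(T)^2\log T}{\epsilon}+\big(G_2\,m(T)+2G_1\big)\log\log T\Big].$$
Choose $\epsilon=m(T)\sqrt{K\log(T)/T}$, and use $m(T)\ge1$ and $K\log\log T\le\sqrt{KT\log T}$. ∎

## B OMITTED PROOFS IN SECTION 4

*Proof of Theorem 3.* The initialization satisfies (1). Since $g_i(M)=\Delta_i$, inequality (2) holds with $c=1$ and $\tau_i=0$. The proof of (5) thus bounds the expected number of pulls in an epoch of length $n$ by $48M^2\log(n)/\Delta_i^2+M+3$. Multiply by $\Delta_i$ and sum using (8). The constant $3$ is absorbed into the leading term because $\Delta_i\le M^2/\Delta_i$. ∎

*Proof of Theorem 4.* We use a standard symmetrization (see, e.g., Kontorovich, 2014). Let $X$ and $X'$ be independent rewards of one arm. Jensen's inequality, symmetry and the bound $|X\wedge M-X'\wedge M|\le|X-X'|$ give
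$$\mathbb E\,e^{\lambda(X\wedge M-\mathbb E[X\wedge M])}\le\mathbb E\cosh\big(\lambda(X\wedge M-X'\wedge M)\big)\le\mathbb E\cosh\big(\lambda(X-X')\big)\le e^{\lambda^2}.$$

Inequality (2) still holds, with $\tau_i=e^{d_{i,i^*}(c)}$. For $n>K$ we have $3\log n\le L'\le7\log n$. Repeat the proof of (5) with $w=2\sqrt{L'}$ and $u=\tau_i+16c^2L'/\Delta_i^2$. The count (6) and the bound on the mean of $D=D_{t,p,q}$ are unchanged. By independence,
$$\mathbb E\,e^{\lambda(D-\mathbb ED)}\le e^{\lambda^2(1/p+1/q)}.$$
Markov's inequality, optimized over $\lambda>0$, replaces (7) by
$$\mathbb P(D\ge0)\le\exp\left(-\frac{w^2(1/\sqrt p+1/\sqrt q)^2}{4(1/p+1/q)}\right)\le e^{-L'}\le n^{-3}.$$
Since $m(h)\le\log n$, the expected number of pulls in an epoch of length $n$ is at most $(112c^2/\Delta_i^2+1)\log n+4\tau_i$. Multiply by $\Delta_i$ and sum using (8). ∎
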